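# Uniform robust damping requires collocation of overlapping modes: converse negative imaginary theorems for the plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing converse negative imaginary (NI) theorems assume NI uncertainty and deduce that the controller is NI. We prove converse theorems that assume the NI property of neither system. The plant has finitely many modes, known mode shapes and arbitrarily light damping. Its natural frequencies lie in given intervals, no two of which merely touch. We show that one linear time-invariant controller stabilises all such plants with uniformly bounded gain if and only if every set of modes with overlapping intervals becomes collocated, and hence NI, after a constant change of sensor coordinates. The test reduces to linear programming and holds for any numbers of sensors and actuators. Two further results concern $n$ sensors, $n$ actuators and uncertain modal gains. If the test fails for mode shapes in general position, then some plant with damping ratios at least $\zeta$ has closed-loop gain of order at least $1/\zeta$ under every causal controller, including nonlinear ones. If the test is passed, then every stable, uniformly stabilising controller is strictly NI at a given frequency, in the collocating coordinates, exactly when the shapes of the modes that can resonate there form a rigid family. In general position this means at least $2n-1$ modes.

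## 1 Introduction

A converse theorem shows that a sufficient condition for robust stability cannot be improved. Such theorems are classical for the small-gain condition (Zhou, Doyle, & Glover, 1996) and are also available for passivity (Colgate & Hogan, 1988; Khong & van der Schaft, 2018). Khong, Zhao, and Lanzon (2023) obtained them for negative imaginary (NI) systems. They showed, for instance, that a stable controller stabilises every strictly proper NI plant exactly when it is strictly NI with negative definite static gain.

Those results take the NI property of the plant as given. In a flexible structure it comes from collocating force actuators with position sensors, and it is the reason why NI controllers tolerate errors in the natural frequencies (Lanzon & Petersen, 2008; Petersen & Lanzon, 2010). This leaves a prior question open. Is collocation needed for such robustness, or could a different theory deliver it for other sensor arrangements?

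For a single loop, the role of the signs of the modal residues has long been understood (Gevarter, 1970), and the sensitivity of noncollocated designs is well documented (Cannon & Rosenthal, 1984). For several loops, Lee, Flashner, and Safonov (1994) sought transformations of the inputs and outputs that make a noncollocated structure positive real. This gives a sufficient condition. To our knowledge, no matching necessary condition is known for multivariable dynamic controllers. The usual structured singular value tests do not supply one, because diagonal scalings are conservative once there are more than three uncertain blocks.

This paper answers the question for finitely many modes with known shapes and interval uncertainty in the frequencies.

- **The plant.** A controller with uniformly bounded closed-loop gain exists if and only if every set of overlapping modes is collocated up to a change of coordinates (Theorem 3). Necessity holds for arbitrarily narrow intervals and known modal gains.
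- **Other controllers.** For square plants in general position with uncertain modal gains, failure of this condition prevents every causal controller from improving on the open-loop worst-case gain by more than a constant factor (Theorem 4).
- **The controller.** With uncertain modal gains, a rigidity condition on the mode shapes decides whether stable controllers must be NI (Theorem 5). In general position, $2n-1$ modes force the conclusion that Khong et al. (2023) draw from the whole NI class, at the frequencies these modes share. Fewer modes do not.

The link between robustness and collocation is a polynomial. Robustness forces a determinant built from the mode shapes to have no zeros in a product of half planes, and such a determinant has a hidden symmetry. This last step is a version of a theorem of Al Ahmadieh and Vinzant (2022), and we include a short proof of the form we need.

Section 2 fixes the notation and the uncertainty classes. Section 3 constructs controllers, Section 4 proves the converse results, and Section 5 concludes.

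## 2 Notation and preliminaries

### 2.1 Basic notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\#A$ for the size of a set $A$. For a square matrix $K$, let $\operatorname{Im}K=(K-K^*)/(2j)$. The open lower half plane is $\mathbb H$, and $\overline{\mathbb H}$ is its closure. The stable proper real-rational matrices form $\mathcal{RH}_\infty$.

A polynomial is *multiaffine* if it has degree at most one in each variable. Vectors in $\mathbb R^n$ are in *general position* if any $n$ or fewer of them are linearly independent.

Two classical approximation facts will be used.

**Lemma 1** (Hurwitz; see Choe, Oxley, Sokal, & Wagner, 2004). *Let holomorphic functions $f_t$ converge locally uniformly to $f\not\equiv0$ on a connected open subset of $\mathbb C^N$ as $t\to\infty$. If each compact subset contains no zero of $f_t$ for large $t$, then $f$ has no zeros.*

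**Lemma 2.** *Let $J\subset(0,\infty)$ be a compact interval. Every continuous $K:J\to\mathbb C^{n\times n}$ is a uniform limit of functions $\omega\mapsto C(j\omega)$ with $C\in\mathcal{RH}_\infty$.*

*Proof.* Put $K(-\omega)=\overline{K(\omega)}$. The map $\lambda=(1-s)/(1+s)$ sends $\pm jJ$ to two arcs of the unit circle whose union has connected complement. By Mergelyan's theorem (Rudin, 1987, Theorem 20.5), $K$ is a uniform limit of polynomials in $\lambda$. By conjugate symmetry, their coefficients may be replaced by their real parts. ∎

### 2.2 Feedback stability

Let $P$ be strictly proper and $C$ proper, both real-rational. Their positive feedback interconnection $[P,C]$ is stable if
$$\begin{bmatrix}I\\ C\end{bmatrix}(I-PC)^{-1}\begin{bmatrix}I&P\end{bmatrix}\in\mathcal{RH}_\infty .$$
The map from a disturbance at the plant input to the plant output is
$$H(P,C)=(I-PC)^{-1}P=P(I-CP)^{-1}.$$
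We say that $C$ *uniformly stabilises* a family of plants if $[P,C]$ is stable for each member and $\|H(P,C)\|_\infty$ is bounded over the family. When $C$ is stable, stability of $H$ implies stability of $[P,C]$, and a bound on $H$ bounds all four closed-loop maps.

### 2.3 Negative imaginary systems and modal uncertainty

A square $G\in\mathcal{RH}_\infty$ is NI if $\operatorname{Im}G(j\omega)\le0$ for all $\omega>0$, and strictly NI if the inequality is strict. See Lanzon and Chen (2017) for poles on the imaginary axis.

Fix nonzero actuator shapes $b_k\in\mathbb R^m$, nonzero sensor shapes $c_k\in\mathbb R^p$, and compact intervals $I_k\subset(0,\infty)$ of positive length, for $k=1,\dots,N$. We assume throughout that **no two of the intervals meet in exactly one point**. The class $\mathcal P$ consists of the plants
$$P(s)=\sum_{k=1}^N\frac{a_k\,c_kb_k^T}{s^2+2\zeta_k\omega_ks+\omega_k^2},\qquad \omega_k\in I_k,\quad \zeta_k\ge0,\quad 0<a_k\le1 .\tag{1}$$
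For $\bar\zeta>0$, the subclass $\mathcal P_{\bar\zeta}$ has known gains $a_k=1$ and light positive damping $0<\zeta_k<\bar\zeta$.

Appending zeros to the shorter vectors only pads $H$ with zeros. We therefore take $m=p=n$ from now on.

**Definition 1.** A nonempty set $A$ of modes is a *cluster* if the intervals $I_k$, $k\in A$, have a common point. It is *collocatable* if there are $\delta_k>0$ such that, for all real $x_k$,
$$\sum_{k\in A}x_kc_k=0\iff\sum_{k\in A}x_k\delta_kb_k=0 .$$

Equivalently, there is a nonsingular real matrix $T$ with
$$Tc_k=\delta_kb_k,\qquad \delta_k>0,\quad k\in A.\tag{2}$$
Multiplying the modes in $A$ by $T$ turns their residues into positive multiples of $b_kb_k^T$. Their sum is then the NI transfer matrix of a collocated structure.

By the standing assumption, the intervals of a cluster have a common interior point. We write
$$A(\omega)=\{k:\omega\in I_k\},\qquad F_A(z)=\sum_{k\in A}z_kc_kb_k^T .$$

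## 3 Direct negative imaginary results

Let $\mathcal K_A$ be the set of $K\in\mathbb C^{n\times n}$ for which there is a $\beta>0$ such that
$$|F_A(z)v|\le\beta\,|v-KF_A(z)v|\qquad\text{for all }v\in\mathbb C^n,\ z\in\overline{\mathbb H}^A .\tag{3}$$
For $A=\emptyset$, every matrix qualifies.

**Lemma 3.**

*(a) If $K$ satisfies (3), then every $K'$ with $|K'-K|\le1/(2\beta)$ satisfies (3) with constant $2\beta$. Also, $\varepsilon K$ satisfies (3) with constant $\beta/\varepsilon$ for each $\varepsilon>0$.*

*(b) If a complex matrix $T$ satisfies (2) and $\operatorname{Im}(K^*T)>0$, then $K\in\mathcal K_A$.*

*Proof.* Part (a) follows from the triangle inequality and the substitution $z\mapsto\varepsilon z$. For (b), put $y=F_A(z)v$ and $e=v-Ky$. Then
$$y^*\operatorname{Im}(K^*T)\,y+\operatorname{Im}(e^*Ty)=\operatorname{Im}(v^*Ty)=\sum_{k\in A}\delta_k|b_k^Tv|^2\operatorname{Im}z_k\le0 .$$
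Hence $|y|$ is at most a constant times $|e|$. ∎

The first theorem turns a continuous choice of such matrices into a controller. It uses low gain, in the spirit of low-authority control (Aubrun, 1980). Fix a compact interval $J\subset(0,\infty)$ that contains every $I_k$ in its interior.

**Theorem 1.** *Let $K:J\to\mathbb C^{n\times n}$ be continuous, with $K(\omega)\in\mathcal K_{A(\omega)}$ for all $\omega$. If $C_0\in\mathcal{RH}_\infty$ is sufficiently close to $K$ uniformly on $J$, then $\varepsilon C_0$ uniformly stabilises $\mathcal P$ for every sufficiently small $\varepsilon>0$.*

*Proof.* Each $\omega_*\in J$ has a neighbourhood that stays at a positive distance from the intervals $I_k$ with $k\notin A(\omega_*)$. Those modes are bounded on this neighbourhood, uniformly over $\mathcal P$. Shrink the neighbourhoods so that Lemma 3(a) applies to $K$ and to all nearby functions, and take a finite subcover. Outside $J$, all modes are uniformly bounded.

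For $C_0$ close enough to $K$, this gives constants $\beta,\rho$ with the following property. For every $\omega\in[0,\infty]$ there is a set $A$ such that $C_0(j\omega)$ satisfies (3) with constant $\beta$, and every $P\in\mathcal P$ with all $\zeta_k>0$ has the form
$$P(j\omega)=F_A(z)+R,\qquad z\in\overline{\mathbb H}^A,\quad |R|\le\rho .$$

Let $\mu=\|C_0\|_\infty$, $y=F_A(z)v$ and $e=v-\varepsilon C_0(j\omega)P(j\omega)v$. By Lemma 3(a),
$$\varepsilon|y|\le\beta\,(|e|+\varepsilon\mu\rho|v|),$$
and therefore
$$|v|\le|e|+\varepsilon\mu|y|+\varepsilon\mu\rho|v|\le(1+\mu\beta)(|e|+\varepsilon\mu\rho|v|).$$
Choose $\varepsilon_0>0$ with $\varepsilon_0\mu\rho(1+\mu\beta)\le1/2$. For $0<\varepsilon\le\varepsilon_0$ we obtain
$$|v|\le2(1+\mu\beta)|e|,\qquad |P(j\omega)v|\le\beta_1|e|/\varepsilon,$$
where $\beta_1$ does not depend on $P$, $\omega$ or $\varepsilon$.

Thus $\det(I-\varepsilon C_0P)$ has no zero on the extended imaginary axis for $0\le\varepsilon\le\varepsilon_0$. Since $P$ and $C_0$ are stable, the argument principle shows that it has none in the right half plane either. So $[P,\varepsilon C_0]$ is stable and $\|H\|_\infty\le\beta_1/\varepsilon$.

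If some $\zeta_k$ vanish, approximate $P$ by damped plants. The closed-loop maps converge at all but finitely many points of the open right half plane. The limit is bounded there by $\beta_1/\varepsilon$, and is therefore stable. ∎

**Theorem 2.** *If every cluster is collocatable, then some $C\in\mathcal{RH}_\infty$ uniformly stabilises $\mathcal P$.*

*Proof.* For $A$ a cluster or the empty set, let $\mathcal T_A$ be the set of nonsingular complex $T$ that satisfy (2) for some weights. This set is nonempty.

It is also path connected. The complex spans of $(c_k)_{k\in A}$ and $(b_k)_{k\in A}$ have equal dimension. In bases adapted to them, the members of $\mathcal T_A$ are the matrices
$$\begin{bmatrix}T_1&X\\0&Y\end{bmatrix}.$$
Here $X$ is arbitrary and $Y$ is any nonsingular complex matrix. The block $T_1$ ranges over the convex set of maps that send each $c_k$ to a positive multiple of $b_k$. Each such map is onto, and hence invertible. All three sets are path connected.

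Let $e_1<\dots<e_L$ be the endpoints of $J$ and of the $I_k$, and choose $T(e_i)\in\mathcal T_{A(e_i)}$. On $(e_i,e_{i+1})$ the set $A(\omega)$ equals a fixed $A\subset A(e_i)\cap A(e_{i+1})$. We can therefore join $T(e_i)$ to $T(e_{i+1})$ within $\mathcal T_A$. This yields a continuous $T(\omega)\in\mathcal T_{A(\omega)}$ on $J$.

Put $K(\omega)=-jT(\omega)$. Then $\operatorname{Im}(K^*T)=T^*T>0$, so $K(\omega)\in\mathcal K_{A(\omega)}$ by Lemma 3(b). Lemma 2 and Theorem 1 give the controller. ∎

## 4 Converse NI results

### 4.1 Symmetry from the absence of zeros

We say that $(b_k)_{k\in A}$ and $(c_k)_{k\in A}$ *have the same independent subsets* if, for every $S\subset A$, the $b_k$ with $k\in S$ are independent exactly when the $c_k$ with $k\in S$ are.

The next lemma is a variant of Theorem 6.4 of Al Ahmadieh and Vinzant (2022). Its proof follows their idea of factoring the Rayleigh differences, whose nonnegativity is a standard property of stable polynomials (Brändén, 2007).

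**Lemma 4.** *Let the nonzero vectors $(b_k)_{k\in A}$ and $(c_k)_{k\in A}$ each span $\mathbb R^r$ and have the same independent subsets. If $q(z)=\det F_A(z)$ has no zero in $\mathbb H^A$, then $A$ is collocatable.*

*Proof.* Put $G_{kl}(z)=b_k^TF_A(z)^{-1}c_l=p_{kl}(z)/q(z)$. Differentiation gives
$$\partial_iG_{kl}=-G_{ki}G_{il}.\tag{4}$$
The polynomial $p_{kl}$ is the coefficient of $t$ in $\det(F_A+tc_lb_k^T)$. By the Cauchy–Binet formula,
$$p_{kl}(z)=\sum_{\#S=r-1}\det[b_S\ \,b_k]\,\det[c_S\ \,c_l]\prod_{i\in S}z_i ,$$
where $b_S$ and $c_S$ are the matrices with columns indexed by $S$. So $p_{kl}$ is real and multiaffine.

Write $k\sim l$ if $p_{kl}\not\equiv0$. The two families have the same bases, so this relation is reflexive and symmetric. By (4), it is transitive.

We first show that $p_{kl}p_{lk}\ge0$ on $\mathbb R^A$. Let $z\in\mathbb H^A$. As a function of $z_k$, the quantity $G_{kk}=\partial_kq/q$ is either zero or equal to $1/(z_k-\lambda)$ with $\lambda\notin\mathbb H$. Hence $\operatorname{Im}G_{kk}\ge0$ on $\mathbb H^A$.

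At a real point $x$ with $q(x)\ne0$, the value $G_{kk}(x)$ is real. By continuity, $\operatorname{Im}G_{kk}$ is nonnegative when $x_l$ is replaced by $x_l-jt$ for small $t>0$. Thus $\partial_lG_{kk}(x)\le0$, and (4) gives $G_{kl}(x)G_{lk}(x)\ge0$. The claim follows by continuity.

Now let $k\sim l$. In each variable separately, $p_{lk}/p_{kl}$ is a quotient of real affine functions that is never negative. A nonconstant quotient of this kind takes negative values. So all partial derivatives of $p_{lk}/p_{kl}$ vanish, and
$$G_{lk}=\kappa_{kl}G_{kl}\quad\text{for a constant }\kappa_{kl}>0 .$$
Differentiate with respect to $z_i$, where $i\sim k$. By (4), $G_{li}G_{ik}=\kappa_{kl}G_{ki}G_{il}$, so $\kappa_{kl}=\kappa_{ki}\kappa_{il}$.

Fix one index $i$ in each equivalence class, and put $\delta_k=\kappa_{ki}$ on that class. Then $\delta_kG_{kl}=\delta_lG_{lk}$ for all $k,l\in A$, both sides being zero when $k\not\sim l$. With $D=\operatorname{diag}(\delta_k)$, at any real $x$ with $q(x)\neq0$ this reads
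$$D\,b_A^TF_A(x)^{-1}c_A=c_A^TF_A(x)^{-T}b_AD .$$
The matrices $b_A^T$ and $c_A^T$ are injective. Comparing kernels gives $\ker c_A=\ker(b_AD)$, as required. ∎

### 4.2 Necessity of collocation

The following is the main result. It makes no genericity assumption and allows unstable controllers of any order.

**Theorem 3.** *For any $\bar\zeta>0$, the following three statements are equivalent:*

*(i) some $C\in\mathcal{RH}_\infty$ uniformly stabilises $\mathcal P$;*

*(ii) some proper real-rational $C$ uniformly stabilises $\mathcal P_{\bar\zeta}$;*

*(iii) every cluster is collocatable.*

*Proof.* Statement (i) contains (ii), and Theorem 2 shows that (iii) implies (i). Assume (ii), with $\|H\|_\infty\le\beta$, and let $A$ be a cluster. Choose $\omega_0$ interior to all $I_k$, $k\in A$, such that $j\omega_0$ is not a pole of $C$. Put $C_*=C(j\omega_0)$.

**Step 1: Isolating a set of modes.** We claim that for each nonempty $S\subset A$ there are $K$, $\beta'$ and $\epsilon>0$ such that
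$$|F_S(z)v|\le\beta'|v-KF_S(z)v|\quad\text{for all }v,\text{ whenever }z\in\mathbb H^S\text{ and all }|z_k|>1/\epsilon .\tag{5}$$

At $j\omega_0$, mode $k$ contributes $z_kc_kb_k^T$, where
$$1/z_k=w_k=\omega_k^2-\omega_0^2+2j\zeta_k\omega_k\omega_0 .$$
For $k\in S$, every sufficiently small $w_k$ with $\operatorname{Im}w_k>0$ is attained in $\mathcal P_{\bar\zeta}$.

Let $R$ be the total contribution of the other modes. Their coefficients $z_k$ range over sets with nonempty interior. The polynomial $\det(I-C_*R)$ in these coefficients equals $1$ at the origin, so we can fix admissible values at which it is nonzero. Put $K=(I-C_*R)^{-1}C_*$ and
$$e=v-C_*P(j\omega_0)v=(I-C_*R)\big(v-KF_S(z)v\big).$$
Then $|P(j\omega_0)v|\le\beta|e|$ and $|v|\le(1+\beta|C_*|)|e|$. Since $F_S(z)v=P(j\omega_0)v-Rv$, inequality (5) follows.

Inequality (5) says that $I-KF_S$ is nonsingular and $|F_S(I-KF_S)^{-1}|\le\beta'$. By transposition, it also holds with $b_k$ and $c_k$ interchanged and $K$ replaced by $K^T$.

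**Step 2: The two families have the same independent subsets.** Suppose not, and let $S\subset A$ be a minimal set on which they differ. By the symmetry just noted, we may assume that $b_S$ has independent columns and $c_S$ does not. Minimality shows that $\ker c_S$ is spanned by a vector $\xi$ with no zero entry. Also $\#S\ge2$, because the shapes are nonzero.

Put $M=b_S^TKc_S$ and $W=\operatorname{diag}(w_k)$. Given $x\in\mathbb C^S$, take
$$v=Kc_Sx+b_S(b_S^Tb_S)^{-1}(W-M)x .$$
Then $b_S^Tv=Wx$, so $F_S(z)v=c_Sx$. By (5), there is a constant $\beta''$ with
$$|c_Sx|\le\beta''|(W-M)x| .\tag{6}$$
By continuity, (6) holds whenever all $|w_k|<\epsilon$ and $\operatorname{Im}w_k\ge0$.

Taking $W=0$ shows that $\ker M=\mathbb C\xi$. The range of $M$ is thus a hyperplane, so it contains a nonzero vector $u=Mx_0$ with at most two nonzero entries. Note that $c_Sx_0\ne0$.

Any two complex numbers can be rotated together into the closed upper half plane. After multiplying $x_0$ by a unimodular scalar, we therefore have $\operatorname{Im}(u_k/\xi_k)\ge0$ for all $k$. For small $t>0$, take
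$$W=t\operatorname{diag}(u_k/\xi_k),\qquad x=\xi+tx_0 .$$
Then $(W-M)x=tWx_0=O(t^2)$, whereas $|c_Sx|=t|c_Sx_0|$. This contradicts (6).

**Step 3: The determinant has no zeros.** By Step 2, the two families indexed by $A$ have a common rank $r$. Write $b_k=U\tilde b_k$ and $c_k=V\tilde c_k$, where $U,V\in\mathbb R^{n\times r}$ have orthonormal columns. Let $\tilde F(z)=\sum_{k\in A}z_k\tilde c_k\tilde b_k^T$.

Apply (5) with $S=A$ to $v=U\tilde v+(I-UU^T)KV\tilde F\tilde v$. With $\tilde K=U^TKV$, this gives
$$|\tilde F(z)\tilde v|\le\beta'|\tilde v-\tilde K\tilde F(z)\tilde v|\tag{7}$$
for the same $z$ as in (5).

The families have a common basis, so $q=\det\tilde F\not\equiv0$ by the Cauchy–Binet formula. Choose $z^\circ\in\mathbb H^A$ with $q(z^\circ)\ne0$. In (7), take $z=tz^\circ$ and $\tilde v=\tilde F(z)^{-1}y$, and let $t\to\infty$. We get $|y|\le\beta'|\tilde Ky|$ for all $y$, so $\tilde K$ is nonsingular.

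By (7), $I-\tilde K\tilde F(tz)$ is nonsingular for $z$ in any compact subset of $\mathbb H^A$ once $t$ is large. Equivalently,
$$\det\big(\tilde F(z)-t^{-1}\tilde K^{-1}\big)\ne0 .$$
Lemma 1 shows that $q$ has no zero in $\mathbb H^A$. By Lemma 4, $A$ is collocatable. ∎

Statement (iii) is easy to test. There are at most $N$ maximal clusters. Each is collocatable exactly when $\operatorname{rank}b_A=\operatorname{rank}c_A$ and the linear programme $Tc_k=\delta_kb_k$, $\delta_k\ge1$, is feasible in $(T,\delta)$.

The theorem also exposes a sharp difference between one loop and several. For $n=1$, the condition only asks that the residues in a cluster share a sign, which survives small errors. For general $n$ and fixed $b_k$, the collocatable families $c_k=\delta_kT^{-1}b_k$ depend on at most $n^2+\#A-1$ parameters. This is less than $n\,\#A$ when $n\ge2$ and $\#A\ge n+2$. So, with $n\geq2$ loops, almost every choice of sensor shapes rules out uniform stabilisation as soon as $n+2$ frequency intervals have a common point.

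As an example, let $b_k=(1,k)^T$ and $c_k=(1,k^2)^T$ for $k=1,\dots,4$. Any three modes are collocatable, because in both families their linear relation has the signs $(+,-,+)$. All four are not, because (2) would preserve the cross ratio, which is $4/3$ for the $b_k$ and $32/25$ for the $c_k$. A uniformly stabilising controller therefore exists if and only if the four intervals have no common point.

In this example $P_{11}$ is NI. A single NI loop thus stabilises every plant whose undamped frequencies are distinct. When the four intervals overlap, it cannot do so with a uniform gain bound.

### 4.3 Limits for arbitrary causal controllers

For shapes in general position, the obstruction survives if the gain bound is dropped from the requirement on $\mathcal P$. It also survives if linearity of the controller is dropped. The second part combines Lemma 4 with the classical limitation imposed by a right half plane zero (Zames & Francis, 1983; Khargonekar & Poolla, 1986).

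**Theorem 4.** *Let $A$ be a cluster that is not collocatable. Suppose that $(b_k)_{k\in A}$ and $(c_k)_{k\in A}$ are each in general position in $\mathbb R^n$.*

*(a) No proper real-rational $C$ makes $[P,C]$ stable for all $P\in\mathcal P$.*

*(b) There is a $\gamma>0$ with the following property. For every sufficiently small $\zeta>0$, there are a plant $P\in\mathcal P$ with all $\zeta_k\ge\zeta$ and a nonzero real $d\in L_2(\mathbb R)$ such that $Pd$ vanishes for $t\le0$ and*
$$\|P(d+u)\|_2\ge\frac{\gamma}{\zeta}\,\|d\|_2\quad\text{for every }u\in L_2(\mathbb R)\text{ that vanishes for }t<0 .$$

A causal controller that stays at rest while its measurement is zero applies no input before $t=0$ in (b). The bound therefore holds for every such controller that produces an $L_2$ input, even one that is nonlinear, time-varying or informed of the true plant. Without any control, the gain is already $O(1/\zeta)$.

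*Proof.* Independent families are collocatable, so $\#A>n$. By Lemma 4, $q=\det F_A\not\equiv0$ has a zero in $\mathbb H^A$. Fix the modes outside $A$, with $\zeta_k=1$, and call their sum $R(s)$. Let $\omega_0$ be interior to all $I_k$, $k\in A$.

(a) Suppose that $C$ exists, and choose $\omega_0$ so that $j\omega_0$ is not one of its poles. Take $n$ modes of $A$ to be undamped with frequency $\omega_0$, and the others to be damped. Then $P$ has a nonsingular residue at $j\omega_0$, so $P^{-1}$ vanishes there. Since $H(P^{-1}-C)=I$ and $H$ is stable, $C(j\omega_0)$ is nonsingular.

For damped plants, stability requires $I-PC$ to be nonsingular at $j\omega_0$. Hence
$$\det\Big(F_A(z)+t^{-1}\big(R(j\omega_0)-C(j\omega_0)^{-1}\big)\Big)\ne0$$
on each compact subset of $\mathbb H^A$ for large $t$. By Lemma 1, $q$ has no zero in $\mathbb H^A$, a contradiction.

(b) **Step 1: A zero close to the imaginary axis.** A multiaffine polynomial has no repeated factor, so the points with nonzero gradient are dense in its zero set. After relabelling, there is thus a $z^\circ\in\mathbb H^A$ with $q(z^\circ)=0$ and $\partial_1q(z^\circ)\ne0$.

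The matrix $F_A(z^\circ)$ then has rank $n-1$. Let $v$ and $\eta$ be unit right and left null vectors. Its adjugate is a nonzero multiple of $v\eta^*$, so $\partial_1q(z^\circ)\neq0$ gives $(\eta^*c_1)(b_1^Tv)\ne0$. We can therefore choose $a_k\in(0,1]$ such that
$$\chi=\sum_{k\in A}a_k^{-1}(z_k^\circ)^2(\eta^*c_k)(b_k^Tv)\ne0 .$$
Multiplying $z^\circ$ by a small positive number, we also arrange that $\operatorname{Im}(a_k/z_k^\circ)>2\omega_0(1+2\omega_0)$ for all $k\in A$.

Put $s_0=\zeta+j\omega_0$. The equation $\det(F_A(z)+\zeta R(s_0))=0$ is affine in $z_1$. Adjusting $z_1$ alone gives a solution $z$ that tends to $z^\circ$ as $\zeta\to0$. For $k\in A$, determine real $\omega_k$ and $\zeta_k$ from
$$s_0^2+2\zeta_k\omega_ks_0+\omega_k^2=\zeta a_k/z_k .$$
The imaginary and real parts give
$$\zeta_k\omega_k=\zeta\Big(\frac{\operatorname{Im}(a_k/z_k)}{2\omega_0}-1\Big)>2\omega_0\zeta,\qquad \omega_k=\omega_0+O(\zeta).$$
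For small $\zeta$, these parameters define a plant $P\in\mathcal P$ with all $\zeta_k\ge\zeta$.

The matrix $\zeta P(s_0)=F_A(z)+\zeta R(s_0)$ is singular and tends to $F_A(z^\circ)$. Its unit null vectors $v_\zeta,\eta_\zeta$ can be chosen to tend to $v,\eta$. Differentiating (1) gives
$$\zeta^2\,\eta_\zeta^*P'(s_0)v_\zeta\longrightarrow-2j\omega_0\chi .\tag{8}$$

**Step 2: The disturbance.** Let $d(t)=\operatorname{Re}(e^{s_0t}v_\zeta)$ for $t\le0$, and $d(t)=0$ for $t>0$. Then $\|d\|_2\le(2\zeta)^{-1/2}$. Since $P(s_0)v_\zeta=0$, the response $Pd$ vanishes for $t\le0$.

So $y=P(d+u)$ is supported on $t\ge0$, and its Laplace transform is
$$\hat y(s)=\tfrac12P(s)\Big(\frac{v_\zeta}{s_0-s}+\frac{\bar v_\zeta}{\bar s_0-s}\Big)+P(s)\hat u(s).$$
As $\eta_\zeta^*P(s_0)=0$, we have $\eta_\zeta^*\hat y(s_0)=-\frac12\eta_\zeta^*P'(s_0)v_\zeta$, whatever $u$ is. The Cauchy–Schwarz inequality gives $|\hat y(s_0)|\le(2\zeta)^{-1/2}\|y\|_2$. Therefore
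$$\|y\|_2\ge\zeta\,|\eta_\zeta^*P'(s_0)v_\zeta|\,\|d\|_2 .$$
By (8), the claim holds with $\gamma=\omega_0|\chi|$. ∎

### 4.4 Necessity of the NI property for the controller

We now ask when the controller must be NI in the coordinates that collocate the plant. For $v\in\mathbb C^n$, let $\mathcal L(v)$ be the *real* linear span of the vectors $(b_k^Tv)b_k$, $k\in A$. Then
$$\mathcal L(v)\subset\{y\in\mathbb C^n:\operatorname{Im}(v^*y)=0\},$$
so its real dimension is at most $2n-1$. The largest dimension is attained on an open dense set of $v$, where a suitable minor does not vanish.

**Definition 2.** The family $(b_k)_{k\in A}$ is *rigid* if $\dim\mathcal L(v)=2n-1$ for some $v$.

The name comes from frameworks. If the $b_k$ are the incidence vectors of a graph with one vertex grounded, then $\mathcal L(v)$ is the row space of its planar rigidity matrix. Definition 2 is then generic rigidity in the sense of Laman (1970) and Lovász and Yemini (1982).

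**Theorem 5.** *Suppose that every cluster is collocatable. Let $\omega_*$ not be an endpoint of any $I_k$, let $A=A(\omega_*)$ be nonempty, and let the nonsingular real matrix $T$ satisfy (2). The following three statements are equivalent:*

*(i) every $C\in\mathcal{RH}_\infty$ that uniformly stabilises $\mathcal P$ satisfies $\operatorname{Im}\big(C(j\omega_*)T^{-1}\big)<0$;*

*(ii) every such $C$ satisfies $\operatorname{Im}\big(C(j\omega_*)T^{-1}\big)\le0$;*

*(iii) the family $(b_k)_{k\in A}$ is rigid.*

*If the family is in general position, these statements hold exactly when $\#A\ge2n-1$.*

*Proof.* Replace $P$ by $TP$ and $C$ by $CT^{-1}$, and absorb the weights $\delta_k$ into $z_k$. We may then take $T=I$ and $F_A(z)=\sum_{k\in A}z_kb_kb_k^T$. Clearly (i) implies (ii).

**Step 1: (iii) implies (i).** At $j\omega_*$, a mode $k\in A$ can contribute any coefficient $z_k\in\mathbb H$: take $a_k$ small and $w_k=a_k/z_k$. Let the gains of the other modes tend to zero. The uniform bound on $H$ then shows that $K=C(j\omega_*)$ satisfies (3).

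Suppose that $\operatorname{Im}K$ is not negative definite. There is then a $y\ne0$ such that $u=Ky$ satisfies $\operatorname{Im}(u^*y)\le0$. Arbitrarily close to $u$, there is a $v$ with $\operatorname{Im}(v^*y)<0$ and $\dim\mathcal L(v)=2n-1$.

Choose $k$ with $b_k^Tv\ne0$, and put $\tau=-\operatorname{Im}(v^*y)/|b_k^Tv|^2>0$. The vector $y'=y+j\tau(b_k^Tv)b_k$ satisfies $\operatorname{Im}(v^*y')=0$, so it lies in $\mathcal L(v)$. Hence $y=F_A(z)v$ for some $z\in\overline{\mathbb H}^A$. Now (3) gives $|y|\le\beta|v-u|$, which fails when $v$ is close to $u$.

**Step 2: (ii) implies (iii).** Suppose that the family is not rigid. Choose $u$ such that $\dim\mathcal L(u)$ is maximal and $b_k^Tu\ne0$ for all $k\in A$. Choose a unit vector $y\notin\mathcal L(u)$ with $u^*y$ real. Define
$$K_\theta=uy^*+yu^*-(u^*y)yy^*-j(I-\theta yy^*).$$
Then $\operatorname{Im}K_\theta=-(I-\theta yy^*)$ and $K_1y=u$. By Lemma 3(b), $K_\theta\in\mathcal K_A$ for $\theta<1$.

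We claim that $K_1\in\mathcal K_A$ as well. Otherwise there are $z^\nu\in\overline{\mathbb H}^A$ and $v_\nu$ such that $y_\nu=F_A(z^\nu)v_\nu$ has unit norm and $v_\nu-K_1y_\nu\to0$. Pass to a subsequence with $y_\nu\to y_\infty$. Then
$$0\ge\sum_{k\in A}|b_k^Tv_\nu|^2\operatorname{Im}z_k^\nu=\operatorname{Im}(v_\nu^*y_\nu)\longrightarrow y_\infty^*(I-yy^*)y_\infty\ge0 .$$
The limit is zero, so after a common rotation $y_\nu\to y$ and $v_\nu\to u$.

Since $b_k^Tu\ne0$, it follows that $\operatorname{Im}z_k^\nu\to0$ for every $k$. The distance from $y_\nu$ to $\mathcal L(v_\nu)$ therefore tends to zero. The subspace $\mathcal L(v)$ is continuous at $u$, where its dimension is maximal. Thus $y\in\mathcal L(u)$, a contradiction that proves the claim.

By Lemma 3(a), there is a $\theta_*>1$ such that $K_\theta\in\mathcal K_A$ for all $\theta\le\theta_*$. The segment from $-jI$ to $K_0$ lies in $\mathcal K_A$ by Lemma 3(b). The set $-j\mathcal T_A$ is path connected, contains $-jI$ and lies in $\mathcal K_A$. So every point of $-j\mathcal T_A$ can be joined to $K_{\theta_*}$ within $\mathcal K_A$.

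Take the function $K(\omega)$ from the proof of Theorem 2. Near $\omega_*$ we have $A(\omega)=A$. There we insert an excursion within $\mathcal K_A$ that reaches $K_{\theta_*}$ at $\omega_*$ and then returns. Since $y^*(\operatorname{Im}K_{\theta_*})y>0$, Lemma 2 and Theorem 1 give a stable, uniformly stabilising controller that violates (ii).

**Step 3: General position.** Fewer than $2n-1$ vectors cannot be rigid. Given $b_1,\dots,b_{2n-1}$ in general position, choose nonzero real vectors
$$f\perp b_1,\dots,b_{n-1},\qquad g\perp b_n,\dots,b_{2n-2},$$
and put $v=f+jg$. The vectors $(b_k^Tv)b_k$ with $k<n$ span $jf^\perp$. Those with $n\le k\le2n-2$ span $g^\perp$. The real part of the last one is $(b_{2n-1}^Tf)b_{2n-1}$, which is not in $g^\perp$. Hence $\dim\mathcal L(v)=2n-1$. ∎

## 5 Conclusions

For a structure with finitely many known mode shapes and interval uncertainty in its natural frequencies, uniform robust stabilisation is possible exactly when each cluster of modes is collocated up to a change of coordinates. The NI property of overlapping modes is therefore a consequence of this robustness requirement. With uncertain modal gains, a rigid cluster forces stable controllers to be strictly NI on its band as well. For square plants in general position, nonlinear control cannot compensate for a cluster that fails the test.

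Two questions remain. The constant in Theorem 4 depends on the mode shapes, and its sharp dependence on the distance from collocation would give a tolerance for sensor placement. The construction in Section 3 uses a compact frequency range, so structures with infinitely many modes need a further argument.
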